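\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newcommand{\mb}[1]{{\boldsymbol{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\mathrm{T}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Power Law for Deconvolution\\ with a Fixed Number of Random Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a signal with $L$ pixels that is multiplied by $K$ random sign masks and then observed through a blur passing a fraction $\alpha$ of the frequencies. Existing stability guarantees for this system let $K$ grow with $L$. We ask what happens when $K$ stays fixed.

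We show that the condition number of the measurement matrix lies between two positive powers of $L$, with high probability, whenever $K\alpha>1$. Any constant oversampling factor therefore gives polynomial stability, and no constant factor gives a bounded condition number.

We then determine the power. For all $K$ above a number $K_0(\alpha)$, which is within a factor $O(\log^2(1/\alpha))$ of the threshold $1/\alpha$ as $\alpha\to0$, the condition number is $L^{\gamma+o(1)}$, where
\[
\frac2\pi\int_0^\infty\frac{\sech v\,\mathrm dv}{1+(2^{K-1}-1)e^{-v/\gamma}}=\alpha .
\]
The exponent depends on the blur only through its cutoff frequency. The same number determines the growth of the least squares error.
\end{abstract}

\section{Introduction}

This paper concerns the imaging system of Bahmani and Romberg \cite{BR}, in which a scene with $L$ pixels is modulated by a random binary mask, blurred, and sampled by a coarse sensor array. The exposure is repeated with $K$ independent masks. A lens transmits only a band of spatial frequencies, say a fraction $\alpha$ of those that the mask resolves, so at least $1/\alpha$ exposures are needed. For an ideal low-pass lens, Theorem~1 of \cite{BR} gives a well-conditioned system once $K\gtrsim\alpha^{-1}\log L$.

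The number $1/\alpha$ is a property of the optics, whereas $\log L$ depends on the field of view. Suppose that the optics and the number of exposures are kept fixed and the field of view is enlarged. Does deconvolution remain possible, and how fast does its stability deteriorate?

We show that it remains possible, and that the condition number grows as a power of $L$. The masks assign to each pixel a code of $K$ signs. Somewhere in a large scene, a single code occurs unusually often within a stretch of order $\log L$ pixels. On the pixels with that code all exposures carry the same information, and the system must super-resolve them from one exposure. Theorems~\ref{thm:threshold} and~\ref{thm:exact} in Section~\ref{sec:main} quantify this effect and show that, for $K\ge K_0(\alpha)$, no interaction among different codes produces a larger exponent.

\subsection{Contributions}

\paragraph*{Polynomial stability down to the counting bound}
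For every $K>1/\alpha$ the measurement matrix has, with high probability, full column rank and a condition number that is polynomial in $L$. An explicit power of $L$ is also a lower bound.

\paragraph*{The exact exponent}
The lower bound is attained for all $K\ge K_0(\alpha)$. The difficulty is that for $K\ge3$ the codes are linearly dependent, so pixels with different codes can cancel one another in every exposure. We prove that such cancellations are too unlikely to affect the exponent. Our upper bounds are for one-dimensional signals, and for $3\le K<K_0(\alpha)$ we do not identify the exponent.

\subsection{Background and related work}

The closest result is the least squares bound of \cite{BR}, which rests on the matrix Chernoff inequality \cite{Tropp}. Related multi-sensor models are treated in \cite{CA}. Sharper matrix concentration inequalities have since been found \cite{BBvH,BvH,Tropp26}. Their error terms still grow with the dimension, so they give no lower bound on the smallest singular value when $K$ is fixed and $L\to\infty$. Designed modulations are the subject of generalized sampling \cite{Pap}, and the resolution of multi-illumination systems is analyzed in \cite{LA}.

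Without masks, the relevant matrices are partial Fourier matrices. Slepian's asymptotics \cite{Slepian} show that resolving $s$ adjacent pixels amplifies noise by $\cot(\pi\alpha/4)^{s+o(s)}$. Contiguous Fourier submatrices are studied in \cite{Barnett,SU} and clustered nodes in \cite{LL,BDGY}. For random nodes, \cite{BG} proves good conditioning under logarithmic oversampling, and \cite{TW} shows that square matrices are very badly conditioned. These are scalar problems. Ours reduces to a scalar problem when $K=2$, but is vector-valued for $K\ge3$.

The proofs borrow several ideas. The duality between singular values and interpolating polynomials is used in \cite{LL,TW}. Band-limited multipliers with prescribed zeros go back to Beurling and Malliavin \cite{BM}. Lemma~\ref{lem:strip} uses the harmonic majorant method from sharp inequalities for conjugate functions \cite{Pich,Baer}. The count of sign vectors in a subspace is Odlyzko's \cite{Odl}, and the trace per site is standard for ergodic operators \cite{PF}.

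\subsection{Organization of the paper}
Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:num} evaluates a critical bandwidth, and Section~\ref{sec:concl} lists what remains open. The theorems are proved in the appendices.

\subsection{Notation}
We write $\mb D_{\mb x}$ for the diagonal matrix with diagonal $\mb x$, $\mb\phi\mb x$ for an entrywise product, and $v_\pm=\max\{\pm v,0\}$. The ratio of the extreme singular values of a matrix is $\cond(\cdot)$. Logarithms are natural. Constants $c,C>0$ and implied constants may depend on all fixed parameters, but never on $L$ or on the masks. For random $X$, the statement $X\le L^{\beta+o(1)}$ means that $\PP(X\le L^{\beta+\epsilon})\to1$ for every $\epsilon>0$. Lower bounds and equalities are read in the same way.

\section{Problem Setup}\label{sec:setup}

Pixels are indexed by $\Z_L$. The masks $\mb\phi_1,\dots,\mb\phi_K$ have independent uniform $\pm1$ entries, and a real $N\times L$ matrix $\mb G$ represents the blur and the sensors. As in \cite{BR}, the data are $\mb H\mb x^\star$ plus noise, where
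\[
\mb H=\begin{bmatrix}\mb G\mb D_{\mb\phi_1}\\ \vdots\\ \mb G\mb D_{\mb\phi_K}\end{bmatrix}.
\]
The \emph{code} of pixel $t$ is $\mb c_t=(\phi_1(t),\dots,\phi_K(t))$. A \emph{class} is the set of pixels that have a given code up to sign. Each class has expected density $p:=2^{1-K}$.

Let $\mb P_a$ be the orthogonal projection onto the span of the vectors $(e^{\ii\theta t})_t$ with $\theta\in\frac{2\pi}L\Z$ and $|\theta|\le\pi a$. We fix $\alpha\in(0,1)$ and assume that, for all large $L$,
\begin{equation}\label{eq:band}
c_a\mb P_a\preccurlyeq\mb G^\tp\mb G\preccurlyeq\mb P_\alpha\qquad\text{for each }a<\alpha,
\end{equation}
where $c_a>0$ does not depend on $L$. Up to scaling, \eqref{eq:band} holds for every convolution whose transfer function is bounded, continuous and nonzero on $(-\pi\alpha,\pi\alpha)$, and zero outside $[-\pi\alpha,\pi\alpha]$, when it is sampled by $N\ge\alpha L+1$ equispaced sensors. With the smallest such $N$, the oversampling factor $KN/L$ tends to $K\alpha$.

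\section{Main Results}\label{sec:main}

Let $\xi$ be a random variable with density $\frac2\pi\sech v$ on $(0,\infty)$, and put
\[
T(v):=\PP(\xi>v)=\tfrac4\pi\arctan e^{-v},\qquad
\kappa:=\log\cot\tfrac{\pi\alpha}4,\qquad
\Lambda_q(v):=\log(1-q+qe^v).
\]
Thus $T(\kappa)=\alpha$. The function $\lambda\mapsto\E\Lambda_p'(\lambda\xi)$ increases from $p$ to $1$ on $[0,\infty)$, and $p\le1/K$. For $K\alpha>1$ we may therefore define $\lambda_*>0$ and $\gamma$ by
\begin{equation}\label{eq:gamma}
\E\Lambda_p'(\lambda_*\xi)=\alpha,\qquad\gamma=\gamma(K,\alpha):=1/\lambda_* .
\end{equation}
This is the equation in the abstract. Throughout, $K$ and $\alpha$ are fixed and $L\to\infty$.

\subsection{The Threshold for Polynomial Stability}

If $K\alpha<1$, then $\mb H$ has rank less than $L$ for large $L$, whatever the masks. The first theorem covers the whole range above this threshold.

\begin{theorem}[Polynomial conditioning]\label{thm:threshold}
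If $K\alpha>1$, there is a finite $\bar\gamma=\bar\gamma(K,\alpha)$ such that
\[
L^{\gamma-o(1)}\le\cond(\mb H)\le L^{\bar\gamma+o(1)} .
\]
\end{theorem}

\begin{remark}
The growth is caused by the randomness of the masks. Suppose that $K$ divides $L$ and that the codes run periodically through the columns of a $K\times K$ Hadamard matrix. Let $\mb x_r$ be the restriction of $\mb x$ to the residue class $r$ modulo $K$. The Fourier transform of $\mb x_r$ has periodic modulus, so for $1/K<a<\alpha$ and large $L$ we get $\|\mb H\mb x\|_2^2\ge c_aK\sum_r\|\mb P_a\mb x_r\|_2^2\ge c_a\|\mb x\|_2^2$.
\end{remark}

\subsection{The Exact Exponent}

\begin{theorem}[Power law]\label{thm:exact}
For each $\alpha\in(0,1)$ there is $K_0(\alpha)>1/\alpha$, with $K_0(\alpha)=O(\alpha^{-1}\log^2\alpha^{-1})$ as $\alpha\to0$, such that for all $K\ge K_0(\alpha)$,
\[
\cond(\mb H)=L^{\gamma+o(1)},\qquad
\tr(\mb H^\tp\mb H)^{-1}=L^{\max\{1,2\gamma\}+o(1)} .
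\]
The same holds for $K=2$ and $\alpha>1/2$.
\end{theorem}

\begin{remark}
For $\lambda=(K\log2)/s$ and $K\to\infty$, the variable $\Lambda_p'(\lambda\xi)$ tends to the indicator of $\{\xi>s\}$. Hence $\gamma\sim\kappa/(K\log2)$. As $\epsilon\to0$, a condition number of $L^\epsilon$ therefore takes $(1+o(1))\,\epsilon^{-1}\log_2\cot(\pi\alpha/4)$ masks. This is Slepian's rate applied to the longest run of pixels in one class. For finite $K$, the stretch that gives our lower bound is not a run. Its class has the smooth density profile $\Lambda_p'(\lambda_*\operatorname{arccosh}(1/|s|))$, $|s|<1$.
\end{remark}

\begin{corollary}\label{cor:mse}
Under white noise of unit variance, the mean squared error per pixel of least squares, given the masks, is at least $L^{(2\gamma-1)_+-o(1)}$ whenever $K\alpha>1$. It equals $L^{(2\gamma-1)_++o(1)}$ in the cases covered by Theorem~\ref{thm:exact}.
\end{corollary}
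\begin{proof}
The error is $L^{-1}\tr(\mb H^\tp\mb H)^{-1}$. By \eqref{eq:band}, $c\le L^{-1}\tr\mb H^\tp\mb H\le\|\mb H\|^2\le K$. Therefore
\begin{equation}\label{eq:trlow}
\tr(\mb H^\tp\mb H)^{-1}\ge K^{-1}\max\{L,\cond(\mb H)^2\},
\end{equation}
and the two claims follow from the two theorems.
\end{proof}

\section{Numerical Values}\label{sec:num}

The value $\gamma=1/2$ is critical in Corollary~\ref{cor:mse}. With $r=2^{K-1}-1$, the substitution $u=e^{-v}$ in \eqref{eq:gamma} shows that it occurs at the bandwidth
\[
\alpha_K=\frac4\pi\int_0^1\frac{\mathrm du}{(1+u^2)(1+ru^2)}=\frac{4\sqrt r\arctan\sqrt r-\pi}{\pi(r-1)},
\]
where the case $r=1$ is the limit $\alpha_2=\frac12+\frac1\pi$. The following values come from this formula; we report no simulations.
\[
\begin{array}{c|ccccccc}
K&2&3&4&6&8&9&10\\\hline
1/K&0.500&0.333&0.250&0.167&0.125&0.111&0.100\\
\alpha_K&0.818&0.655&0.512&0.296&0.161&0.117&0.084
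\end{array}
\]
For $1/K<\alpha<\alpha_K$, the scene is identifiable but even the average error per pixel grows polynomially. Four masks at twofold oversampling fall in this range.

\section{Conclusion}\label{sec:concl}

With a fixed number of random masks, band-limited deconvolution is polynomially stable at every oversampling factor above one, and for $K\ge K_0(\alpha)$ the exponent is given by \eqref{eq:gamma}. We conjecture that this formula holds for all $K>1/\alpha$. The absolute constant in our bound on $K_0$ is large, our $\bar\gamma$ is not explicit, and the case $K\alpha=1$ is not treated. For square images with $\mb G^\tp\mb G\preccurlyeq\mb P_\alpha\otimes\mb P_\alpha$, the argument of Appendix~\ref{app:low} applies to stretches within rows and bounds the smallest singular value by $L^{-\gamma+o(1)}$. We do not know whether this is sharp in two dimensions.

\appendices

\section{Proof of the Lower Bound in Theorem \ref{thm:threshold}}\label{app:low}

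Let $\sigma$ be the smallest singular value of $\mb H$. Since $\|\mb H\|\ge c$, it suffices to bound $\sigma$ from above, and we may assume $\sigma>0$. Fix a pixel $j$ and an integer $R$ of order $\log L$. For $0<|t|<R$, let $\eta_t$ indicate that $\mb c_{j+t}=\pm\mb c_j$. These are independent Bernoulli$(p)$ variables.

On $A=\{j\}\cup\{j+t:\eta_t=1\}$ all masks agree up to sign. By \eqref{eq:band}, the principal submatrix of $\mb P_\alpha$ on $A$ is then at least $(\sigma^2/K)\mb I$. Hence some $b$ in the range of $\mb P_\alpha$ has $b(j)=1$, vanishes on $A\setminus\{j\}$, and satisfies $\|b\|_2\le\sqrt K/\sigma$. As a trigonometric sum, $b$ extends to $\mathbb C$ with $|b(j+z)|\le\|b\|_2e^{\pi\alpha|\operatorname{Im}z|}$.

For $|\zeta|<1$, set $z=2R\zeta/(1+\zeta^2)$ and $\rho=R(1-\zeta^2)/(1+\zeta^2)$. The numbers $\rho\pm\ii z=R(1\pm\ii\zeta)/(1\mp\ii\zeta)$ have positive real part. So $b(j+z)e^{-\pi\alpha\rho}$ is analytic in $\zeta$ and bounded by $\|b\|_2$. It equals $e^{-\pi\alpha R}$ at the origin. For each $t$ with $\eta_t=1$ it has a zero of modulus $e^{-g(t/R)}$, where $g(s)=\operatorname{arccosh}(1/|s|)$. Jensen's formula gives
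\begin{equation}\label{eq:jensen}
\log(\sqrt K/\sigma)\ge S_j:=\sum_{0<|t|<R}\eta_t\,g(t/R)-\pi\alpha R .
\end{equation}

By Riemann sums and the identity $|\{s\in(0,1):g(s)>v\}|=\sech v$,
\[
\frac{\log\E e^{\lambda S_j}}{\pi R}\to\frac2\pi\int_0^1\Lambda_p(\lambda g(s))\,\mathrm ds-\lambda\alpha=\lambda\left(\E\Lambda_p'(\lambda\xi)-\alpha\right).
\]
At $\lambda_*$ the limit vanishes and has derivative $\beta=\lambda_*\E[\xi\Lambda_p''(\lambda_*\xi)]>0$. Under the law tilted by $e^{\lambda_*S_j}$ the $\eta_t$ remain independent, and $S_j$ has mean $(\beta+o(1))\pi R$ and variance $O(R)$. Chebyshev's inequality under the tilted law shows that, for small $\epsilon>0$,
\[
\PP\big(S_j\ge(1-\epsilon)\beta\pi R\big)\ge\exp\big(-(1+\epsilon)\lambda_*\beta\pi R-o(R)\big).
\]
Take $R=\lfloor(1-2\epsilon)\gamma\log L/(\beta\pi)\rfloor$. The probability is then at least $L^{-1+\epsilon}$ for large $L$. There are $\lfloor L/2R\rfloor$ disjoint, hence independent, windows, so the event occurs in one of them with probability tending to one. The bound follows from \eqref{eq:jensen}, since $\epsilon$ is arbitrary.\hfill$\blacksquare$

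\section{Auxiliary Lemmas}

\subsection{Reduction to a short window}

Fix $a<\alpha$, and put
\[
\ell=\lceil(\log L)^{3/2}\rceil,\qquad n=\lfloor a\ell\rfloor,\qquad z_s=e^{2\pi\ii s/\ell}.
\]
With this choice, $e^{-c\ell}$ is smaller than every power of $1/L$, while $\exp(C\sqrt\ell\log^2\ell)=L^{o(1)}$. All statements below are for large $L$. We call $t\in\Z_\ell$ a \emph{site}, and say that a polynomial vanishes at $t$ if it vanishes at $z_t$. Let $\|b\|$ be the maximum modulus of a polynomial $b$ on the unit circle. For $\mb y\in\mathbb C^{\ell}$, define
\[
|\mb y|_n=\sup\Big\{\Big|\sum_ty_tb(z_t)\Big|:\deg b\le n,\ \|b\|\le1\Big\}.
\]
Given random masks on $\Z_\ell$, call $\mb x\in\mathbb C^\ell$ \emph{feasible} if $|\mb\phi_k\mb x|_n\le1$ for all $k$. Let $X\in(0,\infty]$ be the supremum of $\|\mb x\|_\infty$ over feasible $\mb x$.

\begin{lemma}\label{lem:local}
Let $\lambda>0$. Suppose that a function $Y$ of the masks on $\Z_\ell$ satisfies $\E e^Y\le L^{o(1)}$, and that $\lambda\log X\le Y+O(\log\ell)$ whenever $Y\le2\log L$. Then
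\[
\cond(\mb H)\le L^{1/\lambda+o(1)},\qquad\tr(\mb H^\tp\mb H)^{-1}\le L^{\max\{1,2/\lambda\}+o(1)} .
\]
\end{lemma}
\begin{IEEEproof}
Let $g_t=2^{1-\ell}\binom{\ell-1}t$ for $0\le t<\ell$. Given $\mb x\in\mathbb R^L$ and $j\in\Z_L$, put $x^j_t=g_te^{-\ii\pi at}x_{j+t}$. Let $\mb\phi_k^j$ be the restriction of $\mb\phi_k$ to this window, and let $X_j,Y_j$ be the corresponding copies of $X,Y$.

For $0\le r\le n$, the sequence $j\mapsto\sum_t\phi^j_k(t)x_t^jz_t^r$ is a circular convolution of $\mb\phi_k\mb x$. Its multiplier at frequency $\theta$ has modulus $|\cos\frac{\omega+\theta}2|^{\ell-1}$, where $\omega=2\pi r/\ell-\pi a\in[-\pi a,\pi a]$. This is at most $1$, and at most $e^{-c\ell}$ when $\pi(a+\alpha)/2<|\theta|\le\pi$. The coefficient vector of a polynomial $b$ has Euclidean norm at most $\|b\|$. Thus Parseval's identity and \eqref{eq:band} give
\[
\sum_j\max_k|\mb\phi^j_k\mb x^j|_n^2\le C\ell\left(\|\mb H\mb x\|_2^2+e^{-c\ell}\|\mb x\|_2^2\right).
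\]
Since $g_{\lfloor\ell/2\rfloor}\ge1/\ell$, the $j$th term is at least $x_{j+\lfloor\ell/2\rfloor}^2/(\ell X_j)^2$. After a shift of the labels,
\begin{equation}\label{eq:diag}
\mb H^\tp\mb H+e^{-c\ell}\mb I\succcurlyeq C^{-1}\ell^{-3}\operatorname{diag}(X_j^{-2}).
\end{equation}
By Markov's inequality, $\sum_je^{Y_j}\le L^{1+o(1)}$. So with high probability all $Y_j\le2\log L$, and $\sum_jX_j^\lambda\le L^{1+o(1)}$. It follows that $\max_jX_j\le L^{1/\lambda+o(1)}$ and $\sum_jX_j^2\le L^{\max\{1,2/\lambda\}+o(1)}$. The term $e^{-c\ell}\mb I$ is then at most half the right side of \eqref{eq:diag}, and both claims follow.
\end{IEEEproof}

\subsection{Polynomials with prescribed zeros}

Let $\mathcal M=\{z_{t+1/2}:t\in\Z_\ell\}$. By Fourier inversion, $\|b\|\le\ell\max_{\mathcal M}|b|$ if $\deg b<\ell$. A \emph{potential with pole $j$} is a function
\[
V(z)=\bar V+\int\log|z-\zeta|\,\mathrm d\mu(\zeta)-\log|z-z_j|,
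\]
where $\mu$ is a probability measure on $\mathcal M$ and the constant $\bar V$ makes $\min_{t\ne j}V(z_t)=0$. The mean of $V$ on the circle is $V(0)=\bar V$. We write $V_t=V(z_t)$ for $t\ne j$, and set $V_j=0$.

Call a sequence on $\Z_\ell$ \emph{regular} if its maximum modulus and its total variation are $O(\log\ell)$. For $|\zeta|=1$, the function $s\mapsto\log|z_s-\zeta|$ has one logarithmic singularity, and its derivative is at most $1/d$ in modulus at distance $d$ from it. Hence, uniformly over potentials, $(V_t)$ is regular and
\begin{equation}\label{eq:quad}
\sum_t\int_{t-1/2}^{t+1/2}|V(z_s)-V_t|\,\mathrm ds=O(\log\ell),\qquad\sum_tV_t=\ell\bar V+O(\log\ell).
\end{equation}

\begin{lemma}\label{lem:strip}
Let $\Phi$ be convex and Lipschitz on $[0,\infty)$, with $\Phi(0)=0$ and $\E\Phi'(\xi)<0$. There is $v_0>0$ such that $\sum_t\Phi(V_t)\le O(\log\ell)$ for every potential with $\bar V\le v_0$.
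\end{lemma}
\begin{IEEEproof}
For $\zeta\in\mathcal M$, the map $(1-z\bar\zeta)/(1-z\bar z_j)$ sends the unit disc onto a half-plane whose boundary contains $0$. Its argument therefore ranges over an interval of length $\pi$. Averaging its logarithm over $\mu$ and adding a constant, we obtain an analytic $\Psi$ on the disc with $\operatorname{Re}\Psi=V$ and $|\operatorname{Im}\Psi|<\pi/2$.

Extend $\Phi$ to an odd function, and let $M$ be its Lipschitz constant. The Poisson integral
\[
U(v+\ii y)=\frac1\pi\int_{\mathbb R}\Phi(v+s)\frac{\cos y\cosh s}{\sinh^2s+\cos^2y}\,\mathrm ds=:\E\Phi(v+\xi_y)
\]
is harmonic in the strip $|y|<\pi/2$. Here $\sinh\xi_y$ is $\cos y$ times a standard Cauchy variable. Thus $\xi_y$ is symmetric, and $|\xi_y|$ is stochastically at most $\xi$. We record three properties.

First, $U(\ii y)=0$, so $|U(v+\ii y)|\le M|v|$. Second, $U(v+\ii y)\ge\Phi(v)$ for $v\ge0$, because $\Phi(v+s)+\Phi(v-s)\ge2\Phi(v)$. For $0\le s\le v$ this is convexity, and for $s>v$ it follows from $\Phi(s+v)-\Phi(s-v)\ge\Phi(2v)\ge2\Phi(v)$. Third, for $v\ge0$,
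\[
\partial_vU=\E\Phi'(|v+\xi_y|)\le\E\Phi'(v+\xi),
\]
which is negative on some interval $[0,v_0]$. So $U\le0$ for $0\le v\le v_0$.

These properties give $U\circ\Psi\ge\Phi(V_+)-MV_-$ on the disc, and $U(\Psi(0))\le M(\bar V)_-$. Apply the mean value property to $U\circ\Psi$ on circles of radius tending to one, on which $V$ converges in $L^1$. We obtain
\[
\int_0^\ell\Phi(V(z_s)_+)\,\mathrm ds\le2M\int_0^\ell V(z_s)_-\,\mathrm ds .
\]
As $V_t\ge0$, \eqref{eq:quad} shows that the right side is $O(\log\ell)$ and that the left side is $\sum_t\Phi(V_t)+O(\log\ell)$.
\end{IEEEproof}

The next quantity measures how much denser a set $A\subset\Z_\ell$ is than a typical set of density $q$:
\[
Y_q(A):=\sup_f\Big(\sum_{t\in A}f_t-\sum_t\Lambda_q(f_t)\Big)\ge0 .
\]
The supremum is over $f:\Z_\ell\to[0,\log^2\ell]$ with total variation at most $\log^2\ell$.

\begin{lemma}\label{lem:interp}
Let $q<a'<1$, let $m=a'\ell+O(1)$ be an integer, and suppose $Y_q(A)\le\ell^{3/4}$. For each site $j$ there are a polynomial $b$ of degree at most $m$, with $b(z_j)=1$ and vanishing on $A\setminus\{j\}$, and a potential $V$ with pole $j$ and $\bar V=o(1)$, such that
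\begin{equation}\label{eq:minimax}
\log\|b\|\le\sum_{t\in A}V_t-a'\sum_tV_t+O(\log\ell).
\end{equation}
If $\lambda>0$ and $\E\Lambda_q'(\lambda\xi)<a'$, then also $\lambda\log\|b\|\le Y_q(A)+O(\log\ell)$.
\end{lemma}
\begin{IEEEproof}
Let $f\ge0$ be regular. Testing $Y_q(A)$ with $f/\log^2\ell$, and using $\Lambda_q(v)\sim qv$ as $v\to0$, gives
\begin{equation}\label{eq:crude}
\sum_{t\in A}f_t\le(q+o(1))\sum_tf_t+o(\ell).
\end{equation}
In particular $|A|\le m$.

Put $k_t(\zeta)=\log|\zeta-z_t|-\log|z_j-z_t|$ for $t\neq j$. Consider the payoff $\sum_{t\ne j}\nu_t\int k_t\,\mathrm d\mu$, where $\mu$ is a probability measure on $\mathcal M$ and the real weights satisfy $\nu_t\ge1_A(t)$ and $\sum_{t\ne j}\nu_t=m$. If $V$ is the potential of $\mu$, the payoff is $\sum_{t\neq j}\nu_t(V_t-\bar V)$. Its minimum over $\nu$ is $\sum_AV_t-m\bar V$. By the minimax theorem, some $\nu$ and $V$ satisfy
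\[
\max_{\zeta\in\mathcal M}\sum_{t\ne j}\nu_tk_t(\zeta)=\sum_{t\in A}V_t-m\bar V .
\]
Make the weights integers by rounding down the partial sums of $\nu-1_A$. Each sequence $k_t(\zeta)$ is regular, so by summation by parts the left side changes by $O(\log\ell)$. In view of \eqref{eq:quad}, the polynomial $b(z)=\prod_{t\ne j}\big(\frac{z-z_t}{z_j-z_t}\big)^{\nu_t}$ satisfies \eqref{eq:minimax}.

Since $\|b\|\ge1$, inequalities \eqref{eq:minimax} and \eqref{eq:crude} give $(a'-q-o(1))\sum_tV_t\le o(\ell)$. Hence $\bar V=o(1)$. Finally, testing $Y_q(A)$ with $\lambda V_t$ gives
\[
\lambda\log\|b\|\le Y_q(A)+\sum_t\Phi(V_t)+O(\log\ell),\qquad\Phi(v)=\Lambda_q(\lambda v)-\lambda a'v,
\]
and Lemma~\ref{lem:strip} applies.
\end{IEEEproof}

\begin{lemma}\label{lem:entropy}
A random set $A\subset\Z_\ell$ satisfies $\E e^{Y_q(A)/D}\le\exp(C\sqrt\ell\log^2\ell)$ in each of these cases:
\begin{enumerate}
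\item[(a)] $D=1$, and $\PP(F\subset A)\le q^{|F|}$ for all $F\subset\Z_\ell$;
\item[(b)] $\PP(t\in A)\le q$ for all $t$, and the sites split into $D$ groups, within each of which the events $\{t\in A\}$ are independent.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For fixed $f\ge0$ we have $\E\exp\big(\frac1D(\sum_Af_t-\sum_t\Lambda_q(f_t))\big)\le1$. In case (a) this follows by expanding $\prod_t(1+1_A(t)(e^{f_t}-1))$, and in case (b) from H\"older's inequality. Now cut $\Z_\ell$ into $O(\sqrt\ell)$ arcs of length $O(\sqrt\ell)$. Replace a test sequence $f$ on each arc by its minimum there, rounded down to a multiple of $1/\ell$. The result $f'$ has $0\le f'\le f$ and $\sum_t(f_t-f_t')=O(\sqrt\ell\log^2\ell)$, so the objective falls by at most this amount. There are $\exp(O(\sqrt\ell\log\ell))$ possible $f'$. Summing over them proves the lemma.
\end{IEEEproof}

\subsection{Probes}

Let $B\subset\Omega\subset\Z_\ell$ and $n_1<n$. A \emph{probe} for $i\in\Omega\setminus B$ is a $K$-tuple of polynomials $u_k$ of degree at most $n_1$, with $\sum_k\|u_k\|\le C$, whose responses $r_t=\sum_ku_k(z_t)\phi_k(t)$ satisfy
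\[
r_i=1,\qquad r_t=0\ \text{ for }t\notin\Omega,\qquad\sum_{t\notin B\cup\{i\}}|r_t|\le\tfrac12 .
\]

\begin{lemma}\label{lem:probe}
Suppose that every site of $\Omega\setminus B$ has a probe. Let $\mb x$ be feasible, and let $b$ have degree less than $n-n_1$ and vanish on $B\setminus\{j\}$. Then $|b(z_t)x_t|=O(\ell\|b\|)$ for all $t\in\Omega\setminus\{j\}$.
\end{lemma}
\begin{IEEEproof}
The polynomial $f=(z-z_j)b$ vanishes on $B$. Take $i\in\Omega\setminus B$ maximizing $|f(z_i)x_i|$, and use its probe:
\[
\tfrac12|f(z_i)x_i|\le\Big|\sum_tr_tf(z_t)x_t\Big|\le\sum_k\|u_kf\|\le2C\|b\| .
\]
It remains to note that $|z_t-z_j|\ge4/\ell$ for $t\ne j$.
\end{IEEEproof}

\section{Proof of the Upper Bound in Theorem \ref{thm:threshold}}

We obtain probes from a uniqueness property of the infinite system. Let $PW_a$ be the space of real square-summable sequences on $\Z$ whose Fourier transform is supported in $[-\pi a,\pi a]$.

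\begin{lemma}\label{lem:unique}
Let $1/K<a_0<1$, and draw random masks on $\Z$. Almost surely, the space $\mathcal N$ of square-summable $\mb x$ with $\mb\phi_k\mb x\perp PW_{a_0}$ for all $k$ is trivial.
\end{lemma}
\begin{IEEEproof}
The events below are projections of Borel sets, or complements of such projections, and so are measurable after completion. Choose a deterministic subspace $W\subset\mathbb R^K$ of least dimension such that, almost surely, every $\mb x\in\mathcal N$ is supported on $\{t:\mb c_t\in W\}$. Suppose that $d=\dim W\ge1$. Say that a $W$-valued sequence $\mb b$ is \emph{silent} at $t$ if $\mb c_t\notin W$ or $\langle\mb b(t),\mb c_t\rangle=0$.

\emph{Silent sequences exist.} Fix $a'\in(1/K,a_0)$. A vector of $W$ is determined by $d$ suitably chosen coordinates, so
\[
\PP(\mb c_0\in W)\le2^{d-K}\le d/K<da' .
\]
On square-summable $W$-valued sequences, let $Q_1$ project onto $PW_{a'}\otimes W$, and let $Q_2$ project onto the sequences that are silent everywhere. For bounded shift-covariant random operators, put $\tau(Q)=\E\tr Q_{00}$, where $Q_{00}$ is the diagonal block at $0$. Stationarity gives $\tau(QQ')=\tau(Q'Q)$. With $R=(I-Q_2)Q_1$ and $f(s)=1-(1-s)^r$,
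\[
da'-\tau\big((Q_1Q_2Q_1)^r\big)=\tau f(R^*R)=\tau f(RR^*)\le\tau(I-Q_2)=\PP(\mb c_0\in W).
\]
As $r\to\infty$, $(Q_1Q_2Q_1)^r$ converges strongly to the projection onto the intersection of the two ranges. This projection thus has positive trace. So, with positive probability, some $\mb b\in PW_{a'}\otimes W$ is silent everywhere and has $\mb b(0)\ne0$. Multiplying it by a rapidly decreasing element of $PW_{a_0-a'}$ that equals $1$ at $0$, we obtain a rapidly decreasing sequence in $PW_{a_0}\otimes W$ with the same properties.

\emph{A zero--one law.} Let $E_j\subset W$ be the set of values $\mb b(j)$, where $\mb b\in PW_{a_0}\otimes W$ is rapidly decreasing and silent at all but finitely many places. Changing finitely many codes does not change $E_j$. Hence, for each sign vector $\mb c\in W$, the event $\mb c\perp E_j$ has probability $0$ or $1$, and this probability does not depend on $j$. Let $W'$ be the span of those $\mb c$ for which it is $1$. Since $E_0\ne\{0\}$ with positive probability, $W'\ne W$.

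Almost surely, for every $j$ with $\mb c_j\in W\setminus W'$, one of these sequences $\mb b$ has $\langle\mb b(j),\mb c_j\rangle\ne0$. Multiply it by a polynomial in $t$ that equals $1$ at $j$ and vanishes at the other places where $\mb b$ is not silent. This applies a differential operator to its smooth Fourier transform, so $\mb b$ stays in $PW_{a_0}\otimes W$. For all $\mb x\in\mathcal N$ we then get
\[
0=\sum_tx_t\langle\mb b(t),\mb c_t\rangle=x_j\langle\mb b(j),\mb c_j\rangle .
\]
Thus $\mb x$ is supported on $\{t:\mb c_t\in W'\}$, contrary to the choice of $W$. So $W=\{0\}$ and $\mathcal N=\{0\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound]
Fix $1/K<a_0<a_1<a<\alpha$, and put $a'=a-a_1$, $q=a'/2$ and $n_1=\lfloor a_1\ell\rfloor$.

By Lemma~\ref{lem:unique}, the sequences $(\langle\mb b(t),\mb c_t\rangle)_t$ are almost surely dense among square-summable sequences as $\mb b$ ranges over a fixed countable dense subset of $PW_{a_0}^K$. In particular they approximate the unit impulse at $0$. Multiply each $\mb b$ by a fixed rapidly decreasing element of $PW_{a_1-a_0}$ that equals $1$ at $0$. By the Cauchy--Schwarz inequality, the approximation now holds in the sum of absolute values. Hence there is a finite deterministic family of rapidly decreasing $\mb b\in PW_{a_1}^K$ such that, with probability at least $1-q$, some member has $\sum_t|\langle\mb b(t),\mb c_t\rangle-\delta_{t0}|\le\frac18$. Choose $w$ so that $\sum_{|t|>w}\|\mb b(t)\|_1\le\frac18$ for all members.

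Return to $\Z_\ell$ and take $\Omega=\Z_\ell$. Let $B$ consist of the sites $i$ for which no member satisfies $\sum_{|t|\le w}|\langle\mb b(t),\mb c_{i+t}\rangle-\delta_{t0}|\le\frac18$. For $i\notin B$, shift such a member to $i$ and periodize it. By Poisson summation, the result is a bounded trigonometric polynomial in $z_t$ with frequencies at most $a_1\ell/2$ in modulus. Its responses differ from the impulse at $i$ by at most $\frac14$ in total. Multiplying by $z^{\lfloor a_1\ell/2\rfloor}$ and normalizing gives a probe for $i$.

Each site lies in $B$ with probability at most $q$. A greedy coloring splits the sites into $D=4w+1$ groups in which distinct sites are more than $2w$ apart. By Lemma~\ref{lem:entropy}(b), $Y=Y_q(B)/D$ satisfies $\E e^Y\le L^{o(1)}$.

Suppose $Y\le2\log L$, so that $Y_q(B)\le\ell^{3/4}$. Choose $\lambda>0$ with $\E\Lambda_q'(\lambda\xi)<a'$. For a site $j$, let $b$ be given by Lemma~\ref{lem:interp} with $A=B$ and $m=n-n_1-1$. If $\mb x$ is feasible, then $|\sum_t\phi_1(t)x_tb(z_t)|\le\|b\|$, and Lemma~\ref{lem:probe} bounds the terms with $t\ne j$. So $|x_j|=O(\ell^2\|b\|)$. Therefore $(\lambda/D)\log X\le Y+O(\log\ell)$, and Lemma~\ref{lem:local} gives the result with $\bar\gamma=D/\lambda$.
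\end{IEEEproof}

\section{Proof of Theorem \ref{thm:exact}}

We will bound a feasible vector on its largest class in terms of its size on the third largest class. The main task is to control the latter. The next lemma improves \eqref{eq:minimax} for a vector that is known to vanish on some sites.

Let $0<a'<1$ and $m=a'\ell+O(1)$, and let $Z=\{\lfloor r\ell/(m+1)\rfloor:0\le r\le m\}$. Every arc $J$ contains $a'|J|+O(1)$ sites of $Z$. Summation by parts gives
\begin{equation}\label{eq:Z}
\sum_{t\in Z}f_t=a'\sum_tf_t+O(\log\ell)\qquad\text{for regular }f .
\end{equation}

\begin{lemma}\label{lem:two}
Fix $h>0$. Let $b$ and $V$ be given by Lemma~\ref{lem:interp} for a set $B$ and a site $j$. Suppose that $\mb y$ is supported on a set $S$, that $|\mb y|_m\le1$, and that $|b(z_t)y_t|=O(\ell\|b\|)$ for $t\ne j$. Then either $|y_j|\le\ell^{O(1)}$, or
\[
\log|y_j|\le\sum_{t\in B}\min\{V_t,h\}+\sum_{t\in S\cup Z}(V_t-h)_+-a'\sum_tV_t+O(\log\ell).
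\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal L_s$, $s\in Z$, be the Lagrange polynomials for the nodes $z_t$, $t\in Z$. We have $\prod_{t\ne s}|z_s-z_t|=\ell$ and $\prod_t|\zeta-z_t|=2$ for $\zeta\in\mathcal M$, with products over $\Z_\ell$. Applying \eqref{eq:Z} to $\log|\zeta-z_t|-\log|z_s-z_t|$, $t\ne s$, therefore gives $\|\mathcal L_s\|\le\ell^{O(1)}$.

Form $\mb y'$ by subtracting $\sum_ty_t\mathcal L_s(z_t)$ from the entry $y_s$, for each $s\in Z$. Then $\|\mb y'-\mb y\|_\infty\le\ell^{O(1)}$, and $\sum_ty_t'f(z_t)=0$ for all polynomials $f$ of degree at most $m$. It suffices to prove the displayed bound for $y_j'$, assuming $y_j'\ne0$. We have $|b(z_t)y_t'|\le\ell^{O(1)}\|b\|$ for $t\ne j$. Taking $f=b$ extends this to $t=j$.

Let $S'=(S\cup Z)\setminus\{j\}$ and $\Pi(z)=\prod_{t\in S'}(z-z_t)$. Since $(b(z)-b(\zeta))/(z-\zeta)$ has degree less than $m$ in $\zeta$,
\[
Q(z):=(z-z_j)\Pi(z)\,b(z)\sum_t\frac{y_t'}{z-z_t}=(z-z_j)\Pi(z)\sum_t\frac{b(z_t)y_t'}{z-z_t}.
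\]
The first expression shows that $Q$ is a polynomial divisible by $b$, with $Q(z_j)=y_j'\Pi(z_j)$. The second, together with $|z-z_j|\le3\ell\max\{|z-z_t|,1/\ell\}$, shows that
\begin{equation}\label{eq:Q}
|Q(z)|\le\ell^{O(1)}\|b\|\prod_{t\in S'}\max\{|z-z_t|,1/\ell\}\qquad\text{for all }z\in\mathbb C .
\end{equation}

Put $\Gamma=(V-h)_+$ on $\mathbb C$. The function $\Gamma(z)+\log|z-z_j|$ is a maximum of two subharmonic functions. It equals $\log|z-z_j|$ for large $|z|$, because $\bar V<h$. By the Riesz decomposition \cite{Ransford} and Liouville's theorem, it is the logarithmic potential of a compactly supported probability measure $\omega$:
\[
\Gamma(z)=\int\log|z-\zeta|\,\mathrm d\omega(\zeta)-\log|z-z_j| .
\]
Sum this identity over the roots of $Q$. They include $z_t$ for $t\in B\setminus\{j\}$, and $\Gamma\ge0$, so
\begin{equation}\label{eq:roots}
\int\log|Q|\,\mathrm d\omega-\log|Q(z_j)|\ge\sum_{t\in B}(V_t-h)_+ .
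\end{equation}
For $t\in S'$, the quantity $\int\log\max\{|\zeta-z_t|,1/\ell\}\,\mathrm d\omega(\zeta)-\log|z_j-z_t|$ is the mean of $\Gamma$ on the circle $|z-z_t|=1/\ell$. Each $\zeta\in\mathcal M\cup\{z_j\}$ has $|z_t-\zeta|\ge2/\ell$. On that circle, therefore, $\log|z-\zeta|$ differs from $\log|z_t-\zeta|$ by at most $2/(\ell|z_t-\zeta|)$, and these errors sum over $t$ to $O(\log\ell)$. So the means add up to $\sum_{S'}(V_t-h)_++O(\log\ell)$. Inserting \eqref{eq:Q} in \eqref{eq:roots} yields
\[
\log|y_j'|\le\log\|b\|+\sum_{t\in S'}(V_t-h)_+-\sum_{t\in B}(V_t-h)_++O(\log\ell).
\]
The bound \eqref{eq:minimax} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
The lower bounds follow from Appendix~\ref{app:low} and \eqref{eq:trlow}. For the upper bounds we verify the hypothesis of Lemma~\ref{lem:local} for an arbitrary $\lambda\in(0,\lambda_*)$. The case $K=2$ is treated at the end.

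\emph{Step 1: parameters.} For small $\delta>0$, set
\[
h=\kappa+\frac\delta2,\qquad\Delta=\frac{6\delta}{1-\alpha},\qquad4\varepsilon=\alpha-\frac{T(h-\Delta)+T(h+\Delta)}2 .
\]
Since $4\varepsilon=\frac\delta2|T'(\kappa)|+O(\delta^2)$, we can fix $\delta$ so that $\varepsilon>0$ and $\Delta<\kappa$. Note that $\varepsilon<\alpha/4$. Choose an integer $k_0\ge2$, of order $\log(1/\varepsilon)$, such that $w=\lceil k_0/\varepsilon\rceil$ satisfies $(2w+2)\,2^{1-k_0}w\le\frac12$. Put
\[
q=2^{4w+2-K},\qquad\lambda_1=\frac{\log(1/q)}{h-\delta}.
\]
Let $K_0(\alpha)$ be the least $K$ for which
\begin{equation}\label{eq:K0}
K-4w-2\ge1/\varepsilon\qquad\text{and}\qquad\alpha\big(1+2^{4w+2}e^{-\lambda_1\delta/4}\big)\le T(\kappa-\delta/4).
\end{equation}
Both conditions then hold for all larger $K$. The first gives $q<\varepsilon$ and $K\alpha>1$. Since $\Lambda_p'(v)\ge(1+2^Ke^{-v})^{-1}$, the second gives
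\[
\E\Lambda_p'(\lambda_1\xi)\ge T(\kappa-\delta/4)\,\Lambda_p'\big(\lambda_1(\kappa-\delta/4)\big)\ge\alpha,
\]
so that $\lambda_1\ge\lambda_*$.

As $\alpha\to0$ we may take $\delta=1/100$, because $T(\kappa+v)/\alpha\to e^{-v}$ and $e^{-\delta/2}\cosh6\delta<1$. Then $\varepsilon$ is of order $\alpha$, and \eqref{eq:K0} holds once $K$ exceeds an absolute constant times $\kappa w$. This gives $K_0=O(\alpha^{-1}\log^2\alpha^{-1})$.

Finally, choose $a\in(\alpha-\varepsilon,\alpha)$ with $\E\Lambda_p'(\lambda\xi)<a$. Set $n_1=\lfloor\varepsilon\ell\rfloor$, $m=n-n_1-1$ and $a'=a-\varepsilon$. Then $q<\alpha-2\varepsilon<a'<\alpha$.

\emph{Step 2: exceptional sites.} Fix a sign vector $\mb c$. Let $A_{\mb c}=\{t\in\Z_\ell:\mb c_t=\pm\mb c\}$, and let $\Omega$ be its complement. Remove sites from $\Omega$ one at a time, lowest eligible index first. A site $i$ is eligible if $\mb c_i$ is at sup-norm distance less than $1/(2w+2)$ from the span of $\mb c$ and the codes of the other remaining sites within distance $w$ of $i$. Stop when no site is eligible, and let $B_{\mb c}\subset\Omega$ be the set of removed sites. We claim that
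\begin{equation}\label{eq:spread}
\PP(F\subset B_{\mb c}\mid A_{\mb c})\le q^{|F|}\qquad\text{for all }F .
\end{equation}

A subspace $W$ of dimension $d$ has at most $2^d$ sign vectors at sup-norm distance less than $1/(d+1)$. To see this, choose $d$ coordinates $J$ that give a minor of largest modulus in a basis matrix of $W$. Cramer's rule gives $\|\mb v\|_\infty\le d\|\mb v_J\|_\infty$ on $W$. Two such sign vectors that agree on $J$ therefore differ by less than $2$ in every coordinate, and are equal.

If $F\subset B_{\mb c}$, record for each $i\in F$ the set $N_i$ of its neighbors that remained when it was removed. There are at most $2^{2w|F|}$ possible records. Each admits an ordering of $F$ in which $N_i\cap F$ precedes $i$, namely the reverse order of removal. Given $A_{\mb c}$, the codes on $\Omega$ are independent and uniform on $2^K-2$ vectors. For a fixed record, reveal the codes outside $F$, and then those of $F$ in such an order. Each $\mb c_i$ must be close to an already determined subspace of dimension at most $2w+1$. This has conditional probability at most $2^{2w+2-K}$, which proves \eqref{eq:spread}.

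Apply Lemma~\ref{lem:entropy}(a) to $B_{\mb c}$ given $A_{\mb c}$, and then to $A_{\mb c}$. There are only $2^K$ choices of $\mb c$, so
\[
Y:=\max_{\mb c}\big(Y_p(A_{\mb c})+Y_q(B_{\mb c})\big)\qquad\text{satisfies}\qquad\E e^Y\le L^{o(1)} .
\]

Every $i\in\Omega\setminus B_{\mb c}$ has a probe. Indeed, by duality there is $\mb v\in\mathbb R^K$, with $\|\mb v\|_1\le2w+2$ and $\langle\mb v,\mb c_i\rangle=1$, that is orthogonal to $\mb c$ and to the codes of the other sites of $\Omega\setminus B_{\mb c}$ within distance $w$. Let $r=\lfloor n_1/k_0\rfloor+1\ge\varepsilon\ell/k_0$ and $\psi(z)=(r^{-1}\sum_{s=0}^{r-1}z^s)^{k_0}$. Then $\deg\psi\le n_1$ and $\psi(1)=\|\psi\|=1$. Also $|\psi(z_t)|\le(w/(2|t|))^{k_0}$ for $0<|t|\le\ell/2$, so $\sum_{|t|>w}|\psi(z_t)|\le2^{1-k_0}w$. Thus $u_k(z)=v_k\psi(z/z_i)$ is a probe.

\emph{Step 3: the largest class.} Assume from now on that $Y\le2\log L$, and let $\mb x$ be feasible. Order the classes by the maximum of $|x_t|$ on them, taken to be zero for an empty class. Let $\mb c,\mb c',\mb c''$ represent the first three, with maxima $M_1\ge M_2\ge M_3$. Changing the signs of whole masks, we may assume $\mb c=(1,\dots,1)$.

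Choose $k,k'$ with $c'_k\ne c'_{k'}$, and let $\mb y=\frac12(\mb\phi_k+\mb\phi_{k'})\mb x$. Then $|\mb y|_n\le1$. Moreover $|y_t|=|x_t|$ on $A_{\mb c}$, $y_t=0$ on $A_{\mb c'}$, and $|y_t|\le M_3$ elsewhere. Apply Lemma~\ref{lem:interp} to $A_{\mb c}$, with $(p,a,n)$ in place of $(q,a',m)$, at a site where $M_1$ is attained. Pairing $\mb y$ with the resulting $b$ gives $M_1\le\|b\|(1+\ell M_3)$. Therefore
\begin{equation}\label{eq:top}
\log M_1\le Y_p(A_{\mb c})/\lambda+\log(1+M_3)+O(\log\ell).
\end{equation}

\emph{Step 4: the third class.} Write $B=B_{\mb c}$. We show that
\begin{equation}\label{eq:third}
\log(1+M_3)\le Y_q(B)/\lambda_1+O(\log\ell).
\end{equation}
None of $\mb c'$, $\mb c''$ and their entrywise product is a constant vector. So the pairs $(c_k',c_k'')$ take at least three values. Pick three indices $k$ with distinct values. The three pairs $\{k,k'\}$ among them define vectors
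\[
\mb y^s=\tfrac12(\mb\phi_k-\mb\phi_{k'})\mb x,\quad\text{supported on}\quad S_s=\{t:\phi_k(t)\ne\phi_{k'}(t)\}\subset\Omega\qquad(s=1,2,3).
\]
Each has $|\mb y^s|_m\le1$. Each $S_s$ contains $A_{\mb c'}$ or $A_{\mb c''}$, and hence a site $j_s$ with $|y^s_{j_s}|\ge M_3$ (we may assume $M_3>0$). Also $S_1\cap S_2\cap S_3=\emptyset$, since three signs cannot be pairwise different.

Let $V^s$ be the potential that Lemma~\ref{lem:interp} provides for $B$ and $j_s$. By Lemma~\ref{lem:probe}, Lemma~\ref{lem:two} applies to each $\mb y^s$. If its first alternative holds for some $s$, then \eqref{eq:third} is immediate. Otherwise we add the three inequalities. Put
\[
f_t=\sum_s\min\{V^s_t,h\},\qquad d_t=\min_sV_t^s-h .
\]
A site outside $Z$ is missing from at least one of the sets $S_s\cup Z$, which saves at least $(d_t)_+$. By \eqref{eq:Z}, the total saving is at least $(1-\alpha)\sum_t(d_t)_+-O(\log\ell)$. Hence
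\begin{equation}\label{eq:sum}
3\log M_3\le\sum_{t\in B}f_t+\sum_{t,s}\big((V_t^s-h)_+-a'V_t^s\big)-(1-\alpha)\sum_t(d_t)_++O(\log\ell).
\end{equation}

The function $\Lambda_q$ is convex, vanishes at $0$, has slope at most $1$, and is at most $\log2$ at $\log(1/q)$. By \eqref{eq:K0}, $\Lambda_q(v)\le\varepsilon v+(v-\log(1/q))_+$ for $v\ge0$. Test $Y_q(B)$ with $\lambda_1f/3$, and use $f_t\le3h-(d_t)_-$. This gives
\begin{equation}\label{eq:price}
\sum_{t\in B}f_t\le\frac{3Y_q(B)}{\lambda_1}+\varepsilon\sum_{t,s}V_t^s+\sum_t\big(3\delta-(d_t)_-\big)_+ .
\end{equation}
Since $3\delta=(1-\alpha)\Delta/2$, checking $d\le0$ and $d\ge0$ separately shows that
\[
(3\delta-d_-)_+-(1-\alpha)d_+\le\tfrac12(\Delta-|d|)_+\qquad\text{for all real }d.
\]
At $d=d_t$ the right side is at most $\frac12\sum_s(\Delta-|V_t^s-h|)_+$. Combining this with \eqref{eq:sum} and \eqref{eq:price}, we obtain
\[
3\log M_3\le\frac{3Y_q(B)}{\lambda_1}+\sum_{s}\sum_t\Phi(V_t^s)+O(\log\ell),
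\]
where
\begin{align*}
\Phi(v)&=(v-h)_++\tfrac12(\Delta-|v-h|)_++(\varepsilon-a')v\\
&=\tfrac12(v-h+\Delta)_++\tfrac12(v-h-\Delta)_++(\varepsilon-a')v .
\end{align*}
This function is convex, $\Phi(0)=0$, and $\E\Phi'(\xi)=\alpha-3\varepsilon-a'<0$. Lemma~\ref{lem:strip} now proves \eqref{eq:third}.

\emph{Step 5: conclusion.} Since $\lambda_1>\lambda$, inequalities \eqref{eq:top} and \eqref{eq:third} give $\lambda\log X\le Y+O(\log\ell)$. When $K=2$ there is no third class. Step~3 with $M_3=0$ then gives the same inequality for $Y=\max_{\mb c}Y_p(A_{\mb c})$ and any $a<\alpha$ with $\E\Lambda_p'(\lambda\xi)<a$. In both cases Lemma~\ref{lem:local} applies, and letting $\lambda\uparrow\lambda_*$ proves the theorem.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BR} S. Bahmani and J. Romberg, ``Compressive deconvolution in random mask imaging,'' \emph{IEEE Trans. Comput. Imaging}, 2015. arXiv:1412.7890.
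\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{CA} I. Y. Chun and B. Adcock, ``Uniform recovery from subgaussian multi-sensor measurements,'' arXiv:1610.05758.
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol. 234, 2023.
\bibitem{BvH} T. Brailovskaya and R. van Handel, ``Universality and sharp matrix concentration inequalities,'' \emph{Geom. Funct. Anal.}, vol. 34, 2024.
\bibitem{Tropp26} J. A. Tropp, ``Comparison theorems for the extreme eigenvalues of a random symmetric matrix,'' arXiv:2603.04365.
\bibitem{Pap} A. Papoulis, ``Generalized sampling expansion,'' \emph{IEEE Trans. Circuits Syst.}, vol. 24, 1977.
\bibitem{LA} P. Liu and H. Ammari, ``An operator theory for analyzing the resolution of multi-illumination imaging modalities,'' arXiv:2302.01033.
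\bibitem{Slepian} D. Slepian, ``Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case,'' \emph{Bell Syst. Tech. J.}, vol. 57, 1978.
\bibitem{Barnett} A. H. Barnett, ``How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?'' arXiv:2004.09643.
\bibitem{SU} R. Shah and J. Urschel, ``On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices,'' arXiv:2604.15135.
\bibitem{LL} W. Li and W. Liao, ``Stable super-resolution limit and smallest singular value of restricted Fourier matrices,'' arXiv:1709.03146.
\bibitem{BDGY} D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, ``Conditioning of partial nonuniform Fourier matrices with clustered nodes,'' arXiv:1809.00658.
\bibitem{BG} R. F. Bass and K. Gr\"ochenig, ``Random sampling of multivariate trigonometric polynomials,'' \emph{SIAM J. Math. Anal.}, vol. 36, 2005.
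\bibitem{TW} G. H. Tucci and P. A. Whiting, ``Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices,'' arXiv:1202.3184.
\bibitem{BM} A. Beurling and P. Malliavin, ``On the closure of characters and the zeros of entire functions,'' \emph{Acta Math.}, vol. 118, 1967.
\bibitem{Pich} S. K. Pichorides, ``On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov,'' \emph{Studia Math.}, vol. 44, 1972.
\bibitem{Baer} A. Baernstein II, ``Some sharp inequalities for conjugate functions,'' \emph{Indiana Univ. Math. J.}, vol. 27, 1978.
\bibitem{Odl} A. M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol. 47, 1988.
\bibitem{PF} L. Pastur and A. Figotin, \emph{Spectra of Random and Almost-Periodic Operators}. Springer, 1992.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
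\end{thebibliography}

\end{document}
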